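\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Few Verified Clients Remove the Byzantine Error Floor\\ in Heterogeneous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On heterogeneous data, Byzantine-robust federated learning (FL) stalls at an error floor, and it fails altogether once the Byzantine fraction passes a threshold that shrinks as heterogeneity grows. We determine, up to a squared logarithm, how many verified clients remove both obstacles. Suppose that every honest gradient is $(G,B)$-dissimilar from the honest mean, and put $\rho=1+B^2+G^2/\eps^2$. For any fixed Byzantine fraction $\delta<1$, a server that privately knows the identities of $\cO(\rho\log^2(2\rho))$ random honest clients can find an $\eps$-stationary point of a smooth non-convex loss. For large $\rho$ and small $\eps$, $\Omega(\rho)$ are necessary. This number does not depend on the model dimension $p$, the number of clients $M$, or the number of rounds. When $G=0$ it does not depend on $\eps$ either, which gives zero optimality gap for every $B$, even against a Byzantine majority. Aggregation takes time $\cO(pM\log(2\rho))$ per round. We also settle the case of no trusted information: under mean-square dissimilarity, the shortest list of models that contains an $\eps$-stationary point has size $(1-\delta)^{-\Theta(\rho)}$, up to a constant factor.
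\end{abstract}

\section{Introduction}

In FL, a server trains a model from gradients that clients compute on their own data. Some clients may be Byzantine and send arbitrary vectors. When the honest clients hold different data, their gradients disagree, and an attacker can hide inside that disagreement.

Zuo et al.~\cite{zuo} proposed Fed-NGA, which averages normalized gradients in time $\cO(pM)$. It reaches a neighborhood of a stationary point under bounded heterogeneity. It has zero optimality gap under a condition that forces every honest gradient to make an acute angle with the global one. They leave open how to obtain zero gap under more general assumptions.

A better aggregation rule alone cannot go much further. Suppose that the variance of the honest gradients is at most $G^2+B^2\norm{\nabla F}^2$ and that a fraction $\delta$ of the clients is Byzantine. Then every algorithm has worst-case gradient error $\Omega(\sqrt\delta\,G)$, and there is no guarantee at all once $\delta\ge1/(2+B^2)$ \cite{bucketing,allouah}. Recent analyses improve the speed of convergence within these limits \cite{gaucher,ruan}.

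A common response is to give the server a little trusted information \cite{zeno,fltrust,bant}. How much is needed? At one fixed model, $N$ trusted samples estimate the gradient to accuracy $G/\sqrt N$. Training, however, consults the same samples in every round, so the iterates come to depend on them. Uniform convergence handles this dependence at the price of a factor $\sqrt p$ in the error \cite{fltrust}. The general tools of adaptive data analysis need a sample that grows either with the number of queries or as $\eps^{-3}$ \cite{dwork,bassily}.

We show that the untrusted clients themselves remove almost all of this cost. With $N$ verified clients, an entire non-convex training run attains error $\widetilde\cO(G/\sqrt N)$, the accuracy of a single gradient estimate. Table~\ref{tab:ref} compares the results, and Appendix~\ref{app:rel} discusses earlier work and the ideas that we borrow.

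\begin{table}[t]
\centering
\caption{Attainable error with exact gradients. In the last four rows $\delta$ is fixed.}\label{tab:ref}
\resizebox{\textwidth}{!}{
\begin{tabular}{llllll}
\toprule
Reference & Extra resource & Loss & Heterogeneity & Requirement & Error\\
\midrule
Fed-NGA \cite{zuo} & none & non-convex & uniform, $B=0$ & fixed $\delta<1/2$ & $\cO(G)$\\
Allouah et al.\ \cite{allouah} & none & non-convex & mean-square & $\delta\lesssim1/(2+B^2)$ & $\Theta(\sqrt\delta\,G)$\\
FLTrust \cite{fltrust} & $N$ root samples & strongly convex & IID & $\delta<1$ & $\widetilde\cO(\sqrt{p/N})$\\
\midrule
Theorems \ref{thm:main}, \ref{thm:lower} & $N$ verified clients & non-convex & uniform & $\delta<1$, $N=\widetilde\Omega(1+B^2)$ & $\widetilde\Theta(G/\sqrt N)$\\
Theorem \ref{thm:root} & $N$ root samples & non-convex & mean-square & $\delta<1$, $N\gtrsim1+B^3$ & $\cO(G/N^{1/3})$\\
Theorem \ref{thm:list} & list of $K$ outputs & non-convex & mean-square & $\delta<1$, $\log K\gtrsim1+B^2$ & $\Theta(G/\sqrt{\log K})$\\
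\bottomrule
\end{tabular}}
\end{table}

\paragraph{Contributions.} Write $\rho=1+B^2+G^2/\eps^2$.
\begin{itemize}
\item \textbf{Algorithmically}, we introduce Cascade, an aggregation rule with logarithmically many levels of client weights. Each level learns from its own group of verified clients and corrects the overfitting of the previous level. It tracks the honest mean of any adaptively generated sequence of bounded messages.
\item \textbf{Theoretically}, we prove that $\widetilde\Theta(\rho)$ verified clients are necessary and sufficient, for each fixed $\delta\in(0,1)$. If $G=0$, then $\widetilde\cO(1+B^2)$ verified clients give zero optimality gap at rate $\cO(1/\sqrt T)$ in the number of rounds $T$.
\item \textbf{With weaker trust}, we analyze Tilt, a randomly reweighted mean of normalized gradients that costs $\cO(pM)$ per round. It succeeds with a root dataset of size $\cO(\rho^{3/2})$. With no trusted information it produces a list of size $\cO((1-\delta)^{-\cO(\rho)})$, and this exponent is optimal for all $\delta\in(0,1)$.
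\end{itemize}

\section{Problem Statement}

\subsection{Problem Setup}

\textbf{FL optimization problem.} There are $M$ clients with known weights $\alpha_m>0$ that sum to one. An unknown set $\cH$ of weight $\alpha(\cH)\ge1-\delta$ is honest, where $0<\delta<1$. Put $\pi_m=\alpha_m/\alpha(\cH)$ for $m\in\cH$, and $\pi_m=0$ otherwise. Honest client $m$ has a differentiable loss $F_m:\R^p\to\R$. As in \cite{bucketing,allouah}, the objective is
\[
F(w)=\sum_{m\in\cH}\pi_mF_m(w).
\]
A point $w$ is \emph{$\eps$-stationary} if $\norm{\nabla F(w)}\le\eps$. In round $t=0,\dots,T-1$, the server broadcasts $w^t$ and receives a vector $g_m^t$ from each client. We write
\[
\kappa=\frac1{1-\delta},\qquad \ell=\ln\kappa .
\]

\textbf{Verified clients.} Having $N$ verified clients means knowing $N$ indices drawn independently from $\pi$, after the losses have been fixed. For example, the server can audit clients drawn from $\alpha$ and keep the honest ones, which takes at most $\kappa N$ audits in expectation. Verified clients behave like all other honest clients and need not know that they were chosen.

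\textbf{Byzantine attack.} The other clients collude and have unlimited computing power. They know all losses, the algorithm, and all honest messages up to and including the current round. They also see the noisy vectors $\xi$ that our algorithms formed in earlier rounds, and hence all iterates and aggregation weights. The trusted information is private: the clients' messages depend on it only through those earlier vectors $\xi$.

\subsection{Algorithm Description}

Both algorithms form an aggregate $o^t$ and update $w^{t+1}=w^t-\gamma o^t$. They output $w^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

\textbf{Cascade.} The parameters are a number of levels $J$, a group size $n$, and two caps $R,V>0$. The $N=Jn$ verified clients are denoted $X_{j,i}$, for $j\le J$ and $i\le n$. Define
\begin{equation}\label{eq:par}
\omega=\frac{\sqrt\kappa\,V}{n},\qquad
\lambda_j=2^{-j}\sqrt{\kappa\delta},\qquad
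\beta_j=\frac{\lambda_j^2}{3\omega},\qquad
s_j=\frac{3\omega}{\lambda_j\sqrt V}.
\end{equation}
Level $j$ keeps a vector $r_j^t\in\R^M$ of signed weight corrections, with $r_j^0=0$. Algorithm~\ref{alg:cascade} describes one round, which takes time $\cO(JpM)$.

\begin{algorithm}[h]
\caption{Cascade, round $t$}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE Set $z_m^t=g_m^t$ if $\norm{g_m^t}\le R$ and $\sum_{t'\le t}\norm{g_m^{t'}}^2\le V$. Otherwise set $z_m^t=0$.
\STATE $o_0^t=\sum_m\alpha_mz_m^t$.
\FOR{$j=1,\dots,J$}
\STATE $o_j^t=o_{j-1}^t+\sum_m\alpha_mr_{j,m}^tz_m^t$ \ and \ $y_j^t=\frac1n\sum_{i=1}^nz^t_{X_{j,i}}$.
\STATE $\xi_j^t=o_j^t-y_j^t+s_j\zeta_j^t$, with a fresh $\zeta_j^t\sim\mathcal N(0,I_p)$.
\STATE $r_{j,m}^{t+1}=r_{j,m}^t-\beta_j\ip{z_m^t}{\xi_j^t}$ for every $m$.
\ENDFOR
\STATE Return $o^t=o_J^t$.
\end{algorithmic}
\end{algorithm}

The first level learns quickly and adds little noise, so it may overfit its verified group. The key observation is that the resulting bias is itself a reweighting of the clients, and a smaller one than the reweighting that the level had to learn. The second level can therefore learn this bias with twice as much noise, and it leaves half as much bias of its own. After logarithmically many levels the bias is negligible.

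\textbf{Tilt.} The parameters are $\tau,S>0$. Let $\Pi$ be the projection onto the ball of radius $S$ about the origin. The server keeps a probability vector $q^t$, with $q^0=\alpha$. It may have a \emph{guide} $\tilde y^t$, which is an estimate of $\nabla F(w^t)$. One round (Algorithm~\ref{alg:tilt}) takes time $\cO(pM)$, apart from computing the guide.

\begin{algorithm}[h]
\caption{Tilt, round $t$}\label{alg:tilt}
\begin{algorithmic}[1]
\STATE $z_m^t=g_m^t/\max\{\tau,\norm{g_m^t}\}$ \ and \ $o^t=\Pi\big(\tau\sum_mq_m^tz_m^t\big)$.
\STATE With a guide, set $u^t=(o^t-\Pi\tilde y^t)/(4S)$. Without one, set $u^t=0$.
\STATE Draw $\xi^t\sim\mathcal N(u^t,I_p)$ and set $q_m^{t+1}\propto q_m^t\exp\big(-\ip{z_m^t}{\xi^t}-\norm{z_m^t}^2\big)$.
\STATE Return $o^t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
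The gradient $\nabla F$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Inner error]\label{ass:inner}
Honest messages satisfy $\norm{g_m^t-\nabla F_m(w^t)}\le\sigma$, where $\sigma\le\eps/400$.
\end{assumption}

The errors may be biased. Exact gradients correspond to $\sigma=0$, and our lower bounds hold in that case.

\begin{assumption}[Heterogeneity: uniform]\label{ass:unif}
For all $w$ and all $m\in\cH$,
\[
\norm{\nabla F_m(w)-\nabla F(w)}^2\le G^2+B^2\norm{\nabla F(w)}^2 .
\]
\end{assumption}

\begin{assumption}[Heterogeneity: mean-square]\label{ass:ms}
For all $w$,
\[
\sum_{m\in\cH}\pi_m\norm{\nabla F_m(w)-\nabla F(w)}^2\le G^2+B^2\norm{\nabla F(w)}^2 .
\]
\end{assumption}

With $B=0$, Assumption~\ref{ass:unif} is the Type I condition of \cite{zuo}, stated for the honest objective. With $G=0$ and $B>1$, it allows honest gradients that point directly against $\nabla F$, which the zero-gap condition of \cite{zuo} excludes. Assumption~\ref{ass:ms} is the weaker condition used in \cite{allouah}.

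Throughout, $\rho=1+B^2+G^2/\eps^2$ and $\eps^2\le L\Delta/8$. The server knows $L,\Delta,G,B$ and $\delta$. The letters $c,C$ denote positive absolute constants.

\subsection{Convergence Analysis}

\subsubsection{With Assumption \ref{ass:unif} and verified clients}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:smooth}, \ref{ass:inner} and \ref{ass:unif} hold. With the parameters \eqref{eq:common} and \eqref{eq:mainpar}, Cascade outputs an $\eps$-stationary point with probability at least $0.9$. It uses $J=\cO(\log(2+\kappa\delta\rho))$ levels,
\[
N=\cO\big(\sqrt\kappa\,\rho J^2\big)\ \text{verified clients, and}\quad
T=\cO\left(\frac{L\Delta+\kappa\delta J\,\big(G^2+(1+B^2)L\Delta\big)}{\eps^2}\right)\ \text{rounds}.
\]
\end{theorem}

Theorem~\ref{thm:main} rests on the following guarantee. It makes no reference to losses, so it also applies when the messages are generated by another optimizer.

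\begin{theorem}\label{thm:track}
Suppose $\kappa\delta R^2\le\omega$. Let the messages of all clients be chosen adaptively, subject only to the privacy of the verified indices. Put $h^t=\sum_m\pi_mz_m^t$. Then, for every $T$, Cascade satisfies
\[
\E\sum_{t<T}\norm{o^t-h^t}^2\le\left(\frac{150J\sqrt\kappa}{n}+\frac{2\kappa\delta}{4^J}\right)V .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $L,\Delta,G,B,\delta,\eps$, and let $\delta_0=\min\{\delta,1/2\}$. Suppose that an algorithm with $N$ verified clients outputs an $\eps$-stationary point with probability at least $2/3$ on every instance, of any size, that satisfies Assumptions \ref{ass:smooth} and \ref{ass:unif}. It may use exact gradients and any number of rounds.
\begin{enumerate}
\item[(i)] If $\eps\le\delta_0G/3$, then $N\ge cG^2/\eps^2$.
\item[(ii)] If $\delta_0B\ge C$ and $\eps$ is small enough in terms of $L,\Delta,B,\delta$, then $N\ge c\delta_0B^2$. This holds even for $G=0$.
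\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices \ref{app:track}, \ref{app:main} and \ref{app:lower}.
\end{proof}

\begin{remark}
Fix any $\delta\in(0,1)$.
\begin{itemize}
\item \emph{Error floor.} For $B=0$ and large $N$, the best attainable error lies between $\Omega(G/\sqrt N)$ and $\cO(G\log N/\sqrt N)$. Neither bound involves $p$, $M$, $L$ or $\Delta$.
\item \emph{Zero optimality gap.} For $G=0$ and exact gradients, $\cO((1+B^2)\log^2(2+B))$ verified clients suffice for every $\eps>0$, with $T=\widetilde\cO(1+B^2)L\Delta/\eps^2$. The restriction $\delta<1/(2+B^2)$ disappears.
\end{itemize}
\end{remark}

\subsubsection{With Assumption \ref{ass:ms} and weaker trust}

A \emph{root sample} consists of private i.i.d.\ random losses $\varphi_1,\dots,\varphi_N$ that the server can differentiate. For every $w$, they satisfy
\[
\E\nabla\varphi_i(w)=\nabla F(w),\qquad \E\norm{\nabla\varphi_i(w)-\nabla F(w)}^2\le G^2+B^2\norm{\nabla F(w)}^2 .
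\]
They need not be losses of clients. For example, they can be the losses of clean data points, as in \cite{fltrust}.

\begin{theorem}\label{thm:root}
Let Assumptions \ref{ass:smooth}, \ref{ass:inner} and \ref{ass:ms} hold, and let the server have a root sample of size $N\ge C(\rho+\sqrt\ell\,\rho^{3/2})$. With the parameters \eqref{eq:common} and \eqref{eq:tiltpar} and the guide \eqref{eq:guide}, Tilt outputs an $\eps$-stationary point with probability at least $0.9$, in $T=\cO((1+\ell\rho)L\Delta/\eps^2)$ rounds.
\end{theorem}

\begin{theorem}\label{thm:list}
Consider instances that satisfy Assumptions \ref{ass:smooth}, \ref{ass:inner} and \ref{ass:ms}, with no trusted information.
\begin{enumerate}
\item[(i)] With the same parameters and no guide, Tilt outputs an $\eps$-stationary point with probability at least $\frac14(1-\delta)^{C\rho}$. The outputs of $\lceil12(1-\delta)^{-C\rho}\rceil$ runs contain such a point with probability at least $0.9$.
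\item[(ii)] For every algorithm that outputs $K$ points, there is an instance on which the probability that one of them is $\eps$-stationary is at most $2K(1-\delta)^{\rho/272}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices \ref{app:tilt} and \ref{app:listlower}.
\end{proof}

\begin{remark}
For small $\delta$, the logarithm of the optimal list size is $\Theta(\delta B^2+\delta G^2/\eps^2)$, up to an additive constant. The breakdown point $\delta\asymp1/B^2$ and the floor $\eps\asymp\sqrt\delta\,G$ of \cite{allouah} are the places where these two terms reach order one. Theorem~\ref{thm:list} gives the cost of going any distance beyond them.
\end{remark}

\section{Conclusion}

For a fixed Byzantine fraction, $\widetilde\Theta(1+B^2+G^2/\eps^2)$ verified clients are necessary and sufficient to find an $\eps$-stationary point under uniform heterogeneity. Under mean-square heterogeneity and without trust, the same quantity is the exponent of the optimal list size.

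The results have limitations. The trusted information must be random and private. A squared logarithm separates Theorems \ref{thm:main} and \ref{thm:lower}, and we do not claim that their dependence on $\delta$ is sharp. We do not know whether the exponent $3/2$ in Theorem~\ref{thm:root} can be lowered. The constants are large and unoptimized, and we report no experiments.

\appendix

\section{Related Works in Detail}\label{app:rel}

\textbf{Exact convergence.} Zero gap is known under $(0,B)$-dissimilarity when $\delta B^2$ is small \cite{bucketing,allouah}, under the angle condition of \cite{zuo}, and under redundancy of the honest losses \cite{gv}. Our lower-bound instances are high-dimensional relatives of the quadratic constructions in \cite{bucketing,allouah}.

\textbf{Trusted information and lists.} The semi-verified and list-decodable models that we use follow \cite{csv}. Trusted data enter gradient aggregation in \cite{zeno,fltrust,zhao,bant}, and \cite{merit} learns client weights from a validation loss. List-decodable FL is analyzed in \cite{lidfl} for IID data and strongly convex losses. Trading list size for accuracy was proposed in \cite{cckl} for a Gaussian mean. We know of no earlier result that determines the amount of trust, or the list size, needed to pass the error floor for non-convex heterogeneous losses.

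\textbf{Techniques.} Adding noise so that a sample can be reused comes from adaptive data analysis \cite{dwork,bassily}. Learning public weights from noisy feedback is the idea of private multiplicative weights \cite{pmw}. For $\eps$-accurate answers over a large universe, that method needs order $\eps^{-3}$ samples, which is optimal among mechanisms accurate on both the sample and the population \cite{lt}. Theorem~\ref{thm:track} does not conflict with this: it bounds average error, and it uses the fact that $\pi$ has bounded density with respect to the known measure $\alpha$.

We also use the posterior view of overfitting \cite{jung}, cumulative privacy budgets for individual records \cite{fz}, the regret analysis of online least squares \cite{clw}, and leave-one-out information bounds \cite{fs}. The unguided update of Tilt resembles stochastic localization \cite{eldan}. The main new ingredient is the cascade, which treats the posterior bias of one level as the regression target of the next.

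\section{Proof of Theorem \ref{thm:track}}\label{app:track}

Equip $\R^M$ with the inner product $\ip r{r'}_\alpha=\sum_m\alpha_mr_mr'_m$. Define $Z_tr=\sum_m\alpha_mr_mz_m^t$. Its adjoint is given by $(Z_t^*\xi)_m=\ip{z_m^t}\xi$. Line 1 of Algorithm~\ref{alg:cascade} ensures that, for every client and on every run,
\begin{equation}\label{eq:caps}
\norm{z_m^t}\le R,\qquad\sum_t\norm{z_m^t}^2\le V .
\end{equation}
For random sequences $x=(x^t)_{t<T}$ and $x'$, put $\ip x{x'}_T=\E\sum_t\ip{x^t}{x'^t}$, with norm $\norm\cdot_T$. All second moments below are finite, since the updates are affine with bounded coefficients and Gaussian noise.

Let the transcript $W$ consist of all messages, the randomness used to generate them, and all vectors $\xi_j^t$. Every $z_m^t$, $r_j^t$ and $o_j^t$ is a function of the part of $W$ that precedes the vectors $\xi^t_1,\dots,\xi^t_J$. Let $\nu_{j,i}$ be the conditional law of $X_{j,i}$ given $W$ and $X_{j,1},\dots,X_{j,i-1}$. Define vectors in $\R^M$ by
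\[
f(m)=\frac{\pi_m}{\alpha_m},\qquad f_0(m)=1,\qquad f_j(m)=\frac1{n\alpha_m}\sum_{i=1}^n\nu_{j,i}(m)\quad(1\le j\le J).
\]
Then $h^t=Z_tf$ and $o_0^t=Z_tf_0$. The random vectors $f_j$ appear only in the analysis. They depend on the whole run, but not on $t$.

\textbf{Step 1: group $j$ behaves like the reweighting $f_j$.} Put $e_j^t=y_j^t-Z_tf_j$, and view $z_m=(z_m^t)_{t<T}$ as one vector. Then
\[
e_j=\frac1n\sum_{i=1}^n\Big(z_{X_{j,i}}-\E\big[z_{X_{j,i}}\mid W,X_{j,1},\dots,X_{j,i-1}\big]\Big).
\]
The summands are martingale differences, and each has second moment at most $V$ by \eqref{eq:caps}. Hence
\begin{equation}\label{eq:res}
\norm{e_j}_T^2\le V/n\le\omega .
\end{equation}

\textbf{Step 2: the reweightings approach $f$.} We claim that
\begin{equation}\label{eq:bias}
\E\norm{f_j-f}_\alpha^2\le\lambda_j^2\qquad(0\le j\le J).
\end{equation}
For $j=0$, the left side is $1/\alpha(\cH)-1\le\kappa\delta$.

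Let $j\ge1$. Fix $i$ and condition on all verified indices except $X_{j,i}$. Let $P_m$ be the law of $W$ when $X_{j,i}=m$. Given the past, $P_m$ and $P_{m'}$ differ only in the mean of $\xi_j^t$. The difference is $s_ja_t$, where $a_t=(z_{m'}^t-z_m^t)/(ns_j)$. On every run,
\[
\sum_t\norm{a_t}^2\le\frac{4V}{n^2s_j^2}=\frac{4\lambda_j^2}{9\kappa}=:x\le1 .
\]
Under $P_{m'}$, the likelihood ratio $dP_m/dP_{m'}$ equals $\exp\sum_t(\ip{a_t}{\zeta_j^t}-\norm{a_t}^2/2)$. Its square is at most $e^x\exp\sum_t(\ip{2a_t}{\zeta_j^t}-2\norm{a_t}^2)$. The last exponential has mean one, because $a_t$ is determined before $\zeta_j^t$ is drawn. Thus
\[
\chi^2(P_m\Vert P_{m'})\le e^x-1\le2x\le\lambda_j^2/\kappa .
\]

Let $\bar P=\sum_m\pi_mP_m$. The posterior law $\nu'$ of $X_{j,i}$, given $W$ and all other indices, is $\nu'(m)=\pi_m\,dP_m/d\bar P$. Convexity of $\chi^2$ in its second argument gives
\[
\E\chi^2(\nu'\Vert\pi)=\sum_m\pi_m\chi^2(P_m\Vert\bar P)\le\lambda_j^2/\kappa .
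\]
Now remove the conditioning. Since $\nu_{j,i}$ is a conditional expectation of $\nu'$, Jensen's inequality gives the same bound for $\nu_{j,i}$, and then for $\bar\nu_j=\frac1n\sum_i\nu_{j,i}$. Finally, $\bar\nu_j$ is supported on $\cH$, so $\norm{f_j-f}_\alpha^2=\chi^2(\bar\nu_j\Vert\pi)/\alpha(\cH)$. This proves \eqref{eq:bias}.

\textbf{Step 3: level $j$ learns $f_j-f_{j-1}$.} Put $c_j=f_j-f_{j-1}$ and $d_j^t=o_j^t-Z_tf_j$. Then $d_0=0$, and \eqref{eq:bias} gives $\E\norm{c_j}_\alpha^2\le9\lambda_j^2$. Moreover,
\[
Z_t(r_j^t-c_j)=d_j^t-d_{j-1}^t,\qquad \xi_j^t=d_j^t-e_j^t+s_j\zeta_j^t .
\]
The update is $r_j^{t+1}=r_j^t-\beta_jZ_t^*\xi_j^t$. Expand $\norm{r_j^{t+1}-c_j}_\alpha^2$ and sum over $t$. On every run,
\begin{align*}
\sum_t\ip{d_j^t-d_{j-1}^t}{d_j^t-e_j^t}
\le{}&\frac{\norm{c_j}_\alpha^2}{2\beta_j}+\frac{\beta_j}2\sum_t\norm{Z_t^*\xi_j^t}_\alpha^2\\
&-s_j\sum_t\ip{Z_tr_j^t}{\zeta_j^t}+s_j\Big\langle c_j,\sum_tZ_t^*\zeta_j^t\Big\rangle_\alpha .
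\end{align*}
We bound the expectations of the four terms on the right, using \eqref{eq:par} and \eqref{eq:caps}.
\begin{itemize}
\item The first is at most $9\lambda_j^2/(2\beta_j)=13.5\,\omega$.
\item The noise $\zeta_j^t$ is independent of $Z_t$ and of $d_j^t-e_j^t=o_j^t-y_j^t$. So the second is at most $\frac12\beta_jR^2\norm{d_j-e_j}_T^2+\frac12\beta_js_j^2V$, and $\frac12\beta_js_j^2V=1.5\,\omega$.
\item The third is zero.
\item The martingale $\sum_tZ_t^*\zeta_j^t$ has second moment at most $V$. By Cauchy--Schwarz, which needs no independence from $c_j$, the fourth is at most $3\lambda_js_j\sqrt V=9\omega$.
\end{itemize}
The expectation of the left side is
\[
\tfrac12\big(\norm{d_j}_T^2-\norm{d_{j-1}}_T^2+\norm{d_j-d_{j-1}}_T^2\big)-\ip{d_j-d_{j-1}}{e_j}_T
\ge\tfrac12\big(\norm{d_j}_T^2-\norm{d_{j-1}}_T^2-\norm{e_j}_T^2\big).
\]
The hypothesis $\kappa\delta R^2\le\omega$ gives $2\beta_jR^2\le4^{-j}$. Using $\norm{d_j-e_j}_T^2\le2\norm{d_j}_T^2+2\norm{e_j}_T^2$ and \eqref{eq:res}, we obtain
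\[
(1-4^{-j})\norm{d_j}_T^2\le\norm{d_{j-1}}_T^2+50\,\omega .
\]
Since $\prod_{j\ge1}(1-4^{-j})\ge2/3$, it follows that $\norm{d_J}_T^2\le75J\omega$.

\textbf{Step 4: the final bias.} By Cauchy--Schwarz and \eqref{eq:caps}, $\sum_t\norm{Z_tr}^2\le V\norm r_\alpha^2$ for every $r$. Since $o^t-h^t=d_J^t+Z_t(f_J-f)$, inequality \eqref{eq:bias} gives
\[
\norm{o-h}_T^2\le150J\omega+2V\lambda_J^2 ,
\]
which is the stated bound. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Given $T$, both algorithms use
\begin{equation}\label{eq:common}
A=T\eps^2,\qquad\gamma=100\Delta/A,\qquad V=3\rho A .
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose $A\ge100L\Delta$. If $\sum_{t'<t}\norm{o^{t'}-\nabla F(w^{t'})}^2\le A/50$, then
\[
\sum_{t'<t}\norm{\nabla F(w^{t'})}^2\le A/25\qquad\text{and}\qquad\norm{\nabla F(w^t)}^2\le4L\Delta\le A/25 .
\]
\end{lemma}

\begin{proof}
Since $\gamma\le1/L$, smoothness gives
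\[
F(w-\gamma o)\le F(w)-\tfrac\gamma2\norm{\nabla F(w)}^2+\tfrac\gamma2\norm{o-\nabla F(w)}^2 .
\]
Summing yields $F(w^t)-\inf F+\frac\gamma2\sum_{t'<t}\norm{\nabla F(w^{t'})}^2\le2\Delta$. Both claims follow, using $\norm{\nabla F}^2\le2L(F-\inf F)$ for the second.
\end{proof}

If the lemma applies at $t=T$, then by Markov's inequality a uniformly random iterate fails to be $\eps$-stationary with probability at most $0.04$.

For Cascade, choose
\begin{equation}\label{eq:mainpar}
\begin{gathered}
J=\lceil\log_4(2+10^5\kappa\delta\rho)\rceil,\qquad n=\lceil10^7\sqrt\kappa\,\rho J\rceil,\\
R^2=3\big(\eps^2+G^2+4(1+B^2)L\Delta\big),\qquad T=\big\lceil(100L\Delta+10^7\kappa\delta JR^2)/\eps^2\big\rceil .
\end{gathered}
\end{equation}
These values have the orders stated in the theorem. Also $\omega\ge A/(10^7J)\ge\kappa\delta R^2$, so Theorem~\ref{thm:track} applies and gives
\[
\E\sum_t\norm{o^t-h^t}^2\le(4.5+6)\cdot10^{-5}A .
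\]
Hence $\sum_t\norm{o^t-h^t}^2\le A/400$ with probability at least $0.958$. Assume that this event occurs.

We show by induction that no honest message is discarded in Line 1. Suppose that this holds before round $t$. Then $\norm{h^{t'}-\nabla F(w^{t'})}\le\sigma$ for $t'<t$, so
\[
\sum_{t'<t}\norm{o^{t'}-\nabla F(w^{t'})}^2\le A/200+2T\sigma^2\le A/50 ,
\]
and Lemma~\ref{lem:descent} applies at $t$. Every honest message satisfies
\[
\norm{g_m^{t'}}^2\le3\big(\sigma^2+G^2+(1+B^2)\norm{\nabla F(w^{t'})}^2\big).
\]
Therefore $\norm{g_m^t}\le R$, and
\[
\sum_{t'\le t}\norm{g_m^{t'}}^2\le3\big(T\sigma^2+TG^2+(1+B^2)\tfrac{2A}{25}\big)\le V .
\]
This completes the induction. The lemma thus applies at $t=T$, and the success probability is at least $0.958-0.04>0.9$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both constructions, every client, Byzantine or not, reports the exact gradient of a fixed loss. The messages therefore carry no information about $\cH$. We take $w^0=0$.

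\textbf{Part (i).} Choose a rational $\mu\in(2\eps/G,3\eps/G]$, so that $\mu\le\delta_0$, and put $\eta=\mu/(1+\mu)$. Take $M$ equally weighted clients, where $M/2$ and $\eta M$ are integers. Half have label $a_m=1$ and half have label $a_m=-1$. Let $p=1$ and
\[
F_m(w)=Lw^2/2-Ga_mw/2 .
\]
In world $s\in\{\pm1\}$, a uniformly random set of $\eta M$ clients with label $-s$ is Byzantine. The mean honest label is $s\mu$, so $\nabla F(w)=Lw-s\mu G/2$. Assumption~\ref{ass:unif} holds, and the initial gap is $\mu^2G^2/(8L)\le\Delta$.

Since $\mu G/2>\eps$, no point is $\eps$-stationary in both worlds. The two laws of the verified indices must therefore have total variation distance at least $1/3$.

As $M\to\infty$, the probability of a repeated index tends to zero. Given the labels and no repetition, the indices have the same law in both worlds, by symmetry. The labels are i.i.d., and each has divergence $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2$ between the worlds. Pinsker's inequality gives $1/3\le\sqrt{2N}\mu$, so $N\ge G^2/(162\eps^2)$.

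\textbf{Part (ii).} Let $k=\lfloor\delta_0^2B^2/25\rfloor$. By the Gilbert--Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^k$ of size at least $e^{k/8}$ with pairwise Hamming distances at least $k/4$. Let $d(w)$ be the distance from $w\in\R^k$ to the convex hull of $\mathcal C$. Put
\[
a=\frac{\delta_0}{k(1-\delta_0)},\qquad U(w)=\frac{ak}2d(w)^2 .
\]
For $i\le k$ and $s=\pm1$, client $(i,s)$ has weight $\delta_0/k$ and loss $U(w)+(w_i-s)^2/2$. Any remaining weight goes to one client with loss $U$. In world $v\in\mathcal C$, the clients $(i,-v_i)$ are Byzantine, so $F(w)=U(w)+\frac a2\norm{w-v}^2$.

We check Assumption~\ref{ass:unif}. Let $w'$ be the projection of $w$ onto the hull. Since $\ip{w-w'}{w'-v}\ge0$, we have $\ip{\nabla F(w)}{w-v}\ge ak\,d(w)^2+a\norm{w-v}^2$. Hence
\[
\norm{\nabla F(w)}\ge\max\big\{a\norm{w-v},\ 2a\sqrt k\,d(w)\big\}.
\]
Write $w'-v=\sum_{u\in\mathcal C\setminus\{v\}}\theta_u(u-v)$ with $\theta_u\ge0$, and let $\theta=\sum_u\theta_u$. The terms have the same sign in each coordinate. So $\norm{w'-v}_1\ge\theta k/2$, while $\norm{w'-v}_\infty\le2\theta$. It follows that $\norm{w'-v}_\infty\le4\norm{w'-v}/\sqrt k\le4\norm{w-v}/\sqrt k$. For an honest client $m$, using $ak\ge\delta_0$,
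\[
\norm{\nabla F_m(w)-\nabla F(w)}\le\norm{w-v}_\infty+a\norm{w-v}
\le\Big(\frac{4.5}{a\sqrt k}+1\Big)\norm{\nabla F(w)}\le\frac{5\sqrt k}{\delta_0}\norm{\nabla F(w)} .
\]
Thus the assumption holds with $G=0$ and the given $B$. It is preserved when all losses and the variable are rescaled, so we can also arrange Assumption~\ref{ass:smooth}.

Each $F$ is strongly convex, and different worlds have different minimizers. For small enough $\eps$, an $\eps$-stationary point therefore determines $v$. Draw $v$ uniformly. Compare $\pi$ with the law that splits the mass $a$ equally between $(i,1)$ and $(i,-1)$ for each $i$. This shows that one verified index carries at most $ak\ln2\le2\delta_0\ln2$ nats about $v$. Fano's inequality gives $k/12\le(2\delta_0N+1)\ln2$. Hence $N\ge c\delta_0B^2$ when $\delta_0B\ge C$. \qed

\section{Proofs of Theorem \ref{thm:root} and Theorem \ref{thm:list}(i)}\label{app:tilt}

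In addition to \eqref{eq:common}, set
\begin{equation}\label{eq:tiltpar}
b=10^{-5},\quad T=\Big\lceil\Big(100+\frac{12\ell\rho}{b^2}\Big)\frac{L\Delta}{\eps^2}\Big\rceil,\quad
\tau=\sqrt{V/\ell},\quad S=\frac{bA}{\sqrt{\ell V}} .
\end{equation}
Then $S^2=b^2A/(3\ell\rho)\ge4L\Delta$. We will twice use the following consequence of data processing, valid for any event $E$:
\begin{equation}\label{eq:dp}
Q(E)\ln\frac1{P(E)}\le\KL(Q\Vert P)+\ln2 .
\end{equation}

\subsection{A run with an arbitrary guide}

Let $\tilde y^t$ be determined before the messages of round $t$, and put $y^t=\Pi\tilde y^t$. Let $t_*$ be the first $t<T$ at which one of the conditions
\begin{equation}\label{eq:regular}
\sum_{t'<t}\norm{o^{t'}-y^{t'}}^2\le\frac A{200},\qquad
\sum_{t'\le t}\norm{\tilde y^{t'}-\nabla F(w^{t'})}^2\le bA
\end{equation}
fails, and let $t_*=T$ if there is none. Define
\[
\mathcal I=\Big\{t<T:\sum_{t'\le t}\norm{\nabla F(w^{t'})}^2\le A\Big\},\qquad
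\mathrm{Bad}=\Big\{\sum_{t\in\mathcal I}\norm{\tilde y^t-\nabla F(w^t)}^2>bA\Big\}.
\]

\begin{lemma}\label{lem:guided}
Every $t<t_*$ belongs to $\mathcal I$. If Tilt uses the guide in all rounds $t<t_*$, then
\[
\E\sum_{t<t_*}\norm{o^t-y^t}^2\le21bA .
\]
In that case, with probability at least $0.918-\Pr(\mathrm{Bad})$, we have $t_*=T$ and the output is $\eps$-stationary.
\end{lemma}

\begin{proof}
We first show that Lemma~\ref{lem:descent} applies at every $t\le t_*$ at which the first condition in \eqref{eq:regular} holds. By induction it applies at each $t'<t$. So $\norm{\nabla F(w^{t'})}\le S$, and projecting $\tilde y^{t'}$ does not increase its distance to $\nabla F(w^{t'})$. Thus $\sum_{t'<t}\norm{o^{t'}-\nabla F(w^{t'})}^2\le A/100+2bA\le A/50$, as required. In particular, each such $t<T$ belongs to $\mathcal I$, and $\sum_{t<t_*}\norm{\nabla F(w^t)}^2\le2A/25$.

Put $\bar g^t=\sum_m\pi_mg_m^t$ and $v_t=\sum_m\pi_m\norm{g_m^t}^2$. By Assumptions \ref{ass:inner} and \ref{ass:ms},
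\begin{equation}\label{eq:budgets}
\sum_{t<t_*}v_t\le2\big(T\sigma^2+TG^2+(1+B^2)\tfrac{2A}{25}\big)\le V,\qquad
\sum_{t<t_*}\norm{\bar g^t-y^t}^2\le4bA .
\end{equation}

Consider the potential $\Phi_t=\KL(\pi\Vert q^t)\ge0$, for which $\Phi_0\le\ell$. Fix a round $t<t_*$, condition on everything before $\xi^t$, and drop the index $t$. We have $\norm u\le1/2$ and $\norm{z_m}\le1$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
\[
\E e^{-\ip{z_m}\xi-\norm{z_m}^2}=e^{-\ip{z_m}u-\norm{z_m}^2/2}\le1-\ip{z_m}u .
\]
Write $z_q=\sum_mq_mz_m$ and $z_\pi=\sum_m\pi_mz_m$. Jensen's inequality for the normalizing constant gives
\[
\E\Phi_{t+1}-\Phi_t\le\ip{z_\pi-z_q}u+v/\tau^2 .
\]
The clipping error satisfies $\norm{\tau z_\pi-\bar g}\le\sum_m\pi_m(\norm{g_m}-\tau)_+\le v/(4\tau)$. Since $o=\Pi(\tau z_q)$ and $\norm y\le S$, we also have
\[
\ip{\tau z_q-\bar g}{o-y}\ge\ip{o-\bar g}{o-y}\ge\tfrac12\big(\norm{o-y}^2-\norm{\bar g-y}^2\big).
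\]
Together these give
\[
\E\Phi_{t+1}-\Phi_t\le-\frac{\norm{o-y}^2-\norm{\bar g-y}^2}{8S\tau}+\frac{9v}{8\tau^2}.
\]
The event $\{t<t_*\}$ is determined before $\xi^t$. Summing over $t<t_*$ and using \eqref{eq:budgets},
\[
\E\sum_{t<t_*}\norm{o^t-y^t}^2\le8S\tau\ell+9SV/\tau+4bA=21bA .
\]

By Markov's inequality, the first condition in \eqref{eq:regular} holds at $t_*$ with probability at least $0.958$. Suppose that it does. If $t_*<T$, then the second condition fails at $t_*\in\mathcal I$, so $\mathrm{Bad}$ occurs. If $t_*=T$, then Lemma~\ref{lem:descent} applies at $T$, and the output fails with conditional probability at most $0.04$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}(i)}

Let $P$ be the law of the unguided run. Let $Q$ be the law of a hypothetical run against the same adversary, which uses the guide $\tilde y^t=\nabla F(w^t)$ for $t<t_*$ and no guide afterwards. For this guide, $\mathrm{Bad}$ is empty. By Lemma~\ref{lem:guided}, the output is $\eps$-stationary with $Q$-probability at least $1/2$.

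The two laws differ only in the conditional means of the $\xi^t$. The chain rule gives
\[
\KL(Q\Vert P)=\frac12\E_Q\sum_{t<t_*}\norm{u^t}^2\le\frac{21bA}{32S^2}\le\frac{2\ell\rho}b .
\]
By \eqref{eq:dp}, the success probability under $P$ is at least $\frac14e^{-4\ell\rho/b}$. This holds against every adversary, and hence conditionally on all earlier runs. The claim about the list follows. \qed

\subsection{Proof of Theorem \ref{thm:root}}

Put $\Lambda=4\rho^2A/b$. The guide is
\begin{equation}\label{eq:guide}
\tilde y^t=\frac1N\sum_{i=1}^NY_i^t,\qquad
Y_i^t=\nabla\varphi_i(w^t)\,\mathbf 1\Big\{\sum_{t'\le t}\norm{\nabla\varphi_i(w^{t'})}^2\le\Lambda\Big\}.
\end{equation}
Let $Q$ be the joint law of the root sample $\varphi$ and the transcript $W$ when this guide is used in the rounds of $\mathcal I$ only. When $t_*=T$, this run coincides with the real one. By Lemma~\ref{lem:guided}, it suffices to prove $Q(\mathrm{Bad})\le0.01$. Note that $\mathcal I$ is a function of $W$. Write $Y_i=(Y_i^t)_{t\in\mathcal I}$, so that $\norm{Y_i}^2\le\Lambda$.

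\textbf{An independent transcript.} Let $P$ be the product of the two marginals of $Q$, and condition on $W$. The untruncated vector $Y_i'=(\nabla\varphi_i(w^t))_{t\in\mathcal I}$ has mean $(\nabla F(w^t))_{t\in\mathcal I}$, and
\begin{equation}\label{eq:second}
\E\norm{Y_i}^2\le\E\norm{Y_i'}^2\le TG^2+(1+B^2)A=\rho A .
\end{equation}
Truncation moves the mean by at most $\E[\norm{Y_i'}\mathbf 1\{\norm{Y_i'}^2>\Lambda\}]\le\rho A/\sqrt\Lambda=\sqrt{bA}/2$.

We use Bernstein's inequality in Hilbert space \cite{pinelis}: if $N$ i.i.d.\ centered vectors have norm at most $H$ and second moment at most $v$, then their average has norm at least $x$ with probability at most $2\exp(-Nx^2/(2v+2Hx))$. Taking $H=2\sqrt\Lambda$, $v=\rho A$ and $x=\sqrt{bA}/2$ gives
\[
P(\mathrm{Bad})\le2\exp\big(-Nb/(24\rho)\big).
\]

\textbf{The information in the transcript.} Define $Q_i$ like $Q$, but omit the $i$th summand from \eqref{eq:guide}. Under $Q_i$, the transcript is independent of $\varphi_i$, so \eqref{eq:second} holds. Since $\Pi$ is nonexpansive, the chain rule gives
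\[
k_i:=\KL(Q\Vert Q_i)\le\frac{\E_Q\norm{Y_i}^2}{32S^2N^2}.
\]
Apply the Donsker--Varadhan inequality to $\norm{Y_i}^2/\Lambda\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, it gives $\E_Q\norm{Y_i}^2\le\Lambda k_i+2\rho A$. The hypothesis on $N$ ensures $\Lambda\le16S^2N^2$. Hence $\E_Q\norm{Y_i}^2\le4\rho A$ and $k_i\le\ell\rho^2/(b^2N^2)$.

The $\varphi_i$ are independent, and under $Q_i$ the conditional law of $W$ depends only on $\varphi_{-i}$. Therefore
\[
\KL(Q\Vert P)=I(W;\varphi)\le\sum_iI(W;\varphi_i\mid\varphi_{-i})\le\sum_ik_i\le\frac{\ell\rho^2}{b^2N}.
\]
Now \eqref{eq:dp} gives
\[
Q(\mathrm{Bad})\le\frac{\ell\rho^2/(b^2N)+\ln2}{Nb/(24\rho)-\ln2},
\]
which is at most $0.01$ when $N\ge C(\rho+\sqrt\ell\,\rho^{3/2})$ and $C$ is large enough. \qed

\section{Proof of Theorem \ref{thm:list}(ii)}\label{app:listlower}

Let $\rho'=\max\{1+B^2,\ G^2/(16\eps^2)\}$, so that $\rho'\ge\rho/17$. We use clients $(i,j)$ with $i\le k$ and $j\le d$, where the parameters depend on $\delta$.
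\begin{itemize}
\item If $\delta\le1/2$, take $d=2$ and $k=\lfloor\kappa\delta\rho'\rfloor$. Each client has weight $\delta/k$. Any remaining weight goes to one extra honest client.
\item If $\delta>1/2$, take $d=\lfloor\kappa\rfloor\ge2$ and $k=\lfloor\rho'\rfloor$. Each client has weight $1/(kd)$.
\end{itemize}
In the first case $\kappa\delta\ge\ell$. In the second, $k\ge\rho'/2$ and $\ln d\ge\ell/2$. So in both cases
\begin{equation}\label{eq:count}
k\ln d\ge\ell\rho/68-1 .
\end{equation}
If $k=0$, then \eqref{eq:count} shows that the claimed bound exceeds one. Assume $k\ge1$.

In world $v\in\{1,\dots,d\}^k$, client $(i,j)$ is honest exactly when $j=v_i$. The honest weight is at least $1-\delta$. All honest clients $(i,v_i)$ have the same $\pi$-weight $a$, and $1/a\le\rho'$.

Write $w=(w_1,\dots,w_k)$ with $w_i\in\R^d$, and start at $w^0=0$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\R^d$. Put $r=4\eps/(L\sqrt k)$ and $w_v^*=r(\mathbf e_{v_1},\dots,\mathbf e_{v_k})$.
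\begin{itemize}
\item If $\rho'=1+B^2$, give client $(i,j)$ the loss $\frac L{2a}\norm{w_i-r\mathbf e_j}^2$, and give the extra client zero loss. The variance of the honest gradients is $(1/a-1)\norm{\nabla F}^2\le B^2\norm{\nabla F}^2$.
\item Otherwise, give client $(i,j)$ the loss $\frac L2\norm w^2-\frac{Lr}a\ip{w_i}{\mathbf e_j}$, and give the extra client $\frac L2\norm w^2$. The variance is at most $kL^2r^2/a=16\eps^2/a\le G^2$.
\end{itemize}
In both cases $\nabla F(w)=L(w-w_v^*)$, and the initial gap is $8\eps^2/L\le\Delta$.

Let every client report the exact gradient of its loss, and draw $v$ uniformly. The output list is then independent of $v$. If one point is $\eps$-stationary in worlds $v$ and $v'$, then $\norm{w_v^*-w_{v'}^*}\le2\eps/L$, so $v$ and $v'$ differ in at most $k/8$ coordinates. There are at most $2^{0.55k}$ sets of at most $k/8$ coordinates. A fixed point is therefore $\eps$-stationary with probability at most
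\[
2^{0.55k}d^{-7k/8}\le d^{-k/4}\le2e^{-\ell\rho/272},
\]
by \eqref{eq:count}. A union bound over the $K$ points bounds the average success probability, and some world attains at most this average. \qed

\end{document}
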